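# Gradient Dominance from Convex Parameterization: a Proof by Exact Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control costs are nonconvex in the gain $K$, yet equal the minimum of a convex function over those points $(L,G,Z)$ of a convex set that satisfy $LG^{-1}=K$. Sun and Fazel [1] showed that such costs are gradient dominated, with constants that depend on the point, provided that $G$ is invertible on the set and the minima are attained. We give a proof that differentiates neither the convex function nor the change of variables. For a fixed gain the constraint $L=KG$ is linear, and the size of the policy gradient tells us how heavily to penalize its violation. The theorem then follows because a local minimum of a convex function is global. One argument covers the convex and strongly convex cases, constraints, nonsmooth costs and non-injective parameterizations. It also gives sharp constants, and corrects the explicit ones printed in [1].

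## 1 Introduction

In the linear quadratic regulator (LQR) problem, one steers the system

$$\dot x=Ax+Bu,\qquad x(0)=x_0,$$

so as to minimize

$$\mathbf E_{x_0}\int_0^\infty \big(x^\top Qx+u^\top Ru\big)\,dt. \tag{1}$$

Policy gradient methods set $u=Kx$ and run gradient descent on the resulting cost $\mathcal L(K)$, which is nonconvex. Their analysis rests on *gradient dominance*: a lower bound on $\|\nabla\mathcal L(K)\|_F$ in terms of the optimality gap. This was established for discrete time LQR in [2], and for continuous time LQR in [3] by means of the classical substitution $K=LG^{-1}$ [4].

Sun and Fazel [1] turned the latter approach into a general theorem. Their proof takes a segment in the convex variables, expands its image under $(L,G)\mapsto LG^{-1}$ to first order, and compares directional derivatives in the two spaces. A further computation handles strong convexity.

Several later works prove related results. Umenberger et al. [5] allow a nonsmooth convex function. They transfer a gradient inequality through the Jacobian of a reparameterization, and then through a partial minimization. The most compact argument we know is that of Fatkhullin, He and Hu [6, Prop. 2], which uses a subdifferential chain rule and an inverse function theorem. It requires an invertible $C^1$ change of variables, so it does not cover the partial minimization allowed in [1]. Zheng, Pai and Tang [7] use a diffeomorphism of a lifted epigraph to prove optimality of nondegenerate stationary points. Wang and Tang [8] use a related lifting to analyze a zeroth-order method, and survey recent work on $\mathcal H_\infty$ control.

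**Contributions:** We prove the theorem of [1] without carrying any derivative from one space to the other. We add to the convex objective the norm of a linear residual, and check in one line that the sum has a local minimum. There is no chain rule, matrix Taylor expansion, inverse function theorem or subdifferential calculus. The only fact needed from convex analysis has a two-line proof, which we include.

The ingredients are classical. The link between a one-sided Lipschitz bound on a value function and an exact penalty is known as calmness [9, 10]. That the local slope of a convex function gives a global bound is in [11, Sec. 2.4]. Our contribution is to combine these ideas with the linearity of $L=KG$. We have not found this proof in the literature.

The main text of [1] leaves its constants unspecified, and we prove that statement in full. The explicit constants in its appendix, and the direction named in its footnote 2, are incorrect as printed. We give counterexamples and prove corrected versions.

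Sec. 2 recalls the LQR example, Sec. 3 states the theorem, and Sec. 4 lists applications. Sec. 5 contains the complete proof. The appendices treat the constants and the two extensions stated in [1], and the proof does not depend on them.

## 2 Review of convexification for continuous time LQR

Let $(A,B)$ be stabilizable, and let $Q$, $R$ and $\Sigma=\mathbf E(x_0x_0^\top)$ be positive definite. For a stabilizing gain $K$, the cost (1) is

$$\mathcal L(K)=\mathbf{Tr}(QG_K+RKG_KK^\top),$$

where $G_K\succ0$ is the unique solution of $(A+BK)G+G(A+BK)^\top+\Sigma=0$. The convex formulation is

$$\begin{aligned}\min_{L,G,Z}\quad & f(L,G,Z)=\mathbf{Tr}(QG+RZ)\\ \text{s.t.}\quad & AG+GA^\top+BL+L^\top B^\top+\Sigma=0,\quad G\succ0,\quad \begin{bmatrix}Z&L\\L^\top&G\end{bmatrix}\succeq0 .\end{aligned}\tag{2}$$

Take a feasible point and put $K=LG^{-1}$. By Lyapunov's theorem, $K$ is stabilizing and $G=G_K$. The last constraint then reads $Z\succeq KG_KK^\top$. Conversely, $(KG_K,G_K,KG_KK^\top)$ is feasible for every stabilizing $K$.

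Thus $\mathcal L(K)$ is the value of (2) with one additional constraint, $L=KG$. **For fixed $K$ this constraint is linear.** This is the property we will exploit.

## 3 Main result

Write $\xi=(L,G,Z)$, where $L\in\mathbb R^{p\times n}$, $G\in\mathbb R^{n\times n}$, and $Z$ is a matrix variable that may be absent. We use $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, and $\|\cdot\|_2$ for the spectral norm. Consider the pair of problems

$$\min_{K\in\mathcal S_K}\mathcal L(K)\qquad\text{and}\qquad\min_{\xi\in\mathcal S}f(\xi).$$

**Assumption 1.** *The set $\mathcal S$ is convex.*

**Assumption 2.** *The function $f:\mathcal S\to\mathbb R$ is $\mu$-convex for some $\mu\ge0$. That is, for $\xi,\xi'\in\mathcal S$ and $t\in[0,1]$,*

$$f((1-t)\xi+t\xi')\le(1-t)f(\xi)+tf(\xi')-\tfrac\mu2t(1-t)\|\xi'-\xi\|^2 .$$

The case $\mu=0$ is convexity, and $\mu>0$ is strong convexity.

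**Assumption 3.** *The matrix $G$ is invertible throughout $\mathcal S$, the map $\xi\mapsto LG^{-1}$ sends $\mathcal S$ onto $\mathcal S_K$, and for each $K\in\mathcal S_K$,*

$$\mathcal L(K)=\min\{f(L,G,Z):\ (L,G,Z)\in\mathcal S,\ LG^{-1}=K\}.$$

We call a point attaining this minimum a *lift* of $K$. Our Assumption 3 is Assumption 4 of [1], with infeasible gains having infinite cost. It contains Assumption 3 of [1], which is the case where $K$ determines $(L,G)$. Differentiability of $f$ is assumed in [1], but we do not need it.

**The size of the gradient:** The *slope* $|\nabla\mathcal L|(K)$ is the infimum of the numbers $b\ge0$ such that

$$\mathcal L(K')+b\|K'-K\|\ge\mathcal L(K)\quad\text{for all }K'\in\mathcal S_K\text{ sufficiently near }K. \tag{3}$$

It is $+\infty$ if there is no such $b$. This is the usual local slope [11].

If $\mathcal L$ is differentiable at $K$, then $|\nabla\mathcal L|(K)\le\|\nabla\mathcal L(K)\|$ by Cauchy–Schwarz, with equality at interior points. At a boundary point, the slope is the maximum of $-\langle\nabla\mathcal L(K),W\rangle$ over tangent vectors $W$ to $\mathcal S_K$ with $\|W\|\le1$. This is the norm of the gradient restricted to the feasible set, the quantity considered in [1].

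**Theorem 1** (Sun and Fazel [1], with sharp constants). *Let Assumptions 1–3 hold, and let $K^*$ minimize $\mathcal L$ on $\mathcal S_K$. Let $K\in\mathcal S_K$ have gap $\delta=\mathcal L(K)-\mathcal L(K^*)>0$. Choose any lifts $\xi=(L,G,Z)$ of $K$ and $\xi^*=(L^*,G^*,Z^*)$ of $K^*$, and put*

$$V=(L^*-KG^*)G^{-1}=(K^*-K)G^*G^{-1}\ne0 .$$

*Then*

$$|\nabla\mathcal L|(K)\,\|V\|\ \ge\ \delta+\tfrac\mu2\|\xi^*-\xi\|^2. \tag{4}$$

*In particular:*

1. *For convex $f$,*

$$|\nabla\mathcal L|(K)\ge\frac{\delta}{\|V\|}. \tag{5}$$

2. *For $\mu$-strongly convex $f$,*

$$|\nabla\mathcal L|(K)\ge\frac{\sigma_{\min}(G)}{\sqrt{1+\|K\|_2^2}}\,\sqrt{2\mu\delta}. \tag{6}$$

When $\delta=0$, gradient dominance is trivial. Since $L=KG$, our $V$ equals the matrix called $V$ in [1], and (5) is its exact bound (30). Appendix A shows that (5) and (6) can hold with equality.

## 4 Optimal control problems covered by the theorem

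Our assumptions are implied by those of [1], so the theorem applies wherever theirs does. We recall three of their examples.

### 4.1 Continuous time LQR and an energy budget

Sec. 2 verifies Assumptions 1–3 with $\mu=0$. Hence every stabilizing gain satisfies

$$\mathcal L(K)-\mathcal L(K^*)\le\|\nabla\mathcal L(K)\|\,\big\|(K^*-K)G_{K^*}G_K^{-1}\big\| .$$

A budget on the expected input energy adds the convex constraint $\mathbf{Tr}(Z)\le e_0$ to (2). The same bound then holds for gains within the budget, with a constrained minimizer as $K^*$ and the slope in place of the gradient norm.

### 4.2 Minimizing the $L_2$ gain

Here $Z$ is a scalar bound on the squared $L_2$ gain, $f=Z$, and $\mathcal S$ is given by the bounded real inequality [4, Sec. 7.5.1]. Assumption 3, including attainment at an invertible $G$, must be checked for the plant at hand. When it holds and an optimal controller exists, (5) applies even at points where the cost is not differentiable.

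### 4.3 Finite horizon system level synthesis

Here $G=\Phi_X$ and $L=\Phi_U$ are the closed-loop responses. They range over an affine set on which $\Phi_X$ is invertible, and $\Phi_U\Phi_X^{-1}$ parameterizes the causal linear controllers bijectively [12, Thm. 2.1]. The theorem therefore applies to any finite convex cost of the responses that attains its minimum. Note that $G$ need not be symmetric.

## 5 Proof of the main theorem

We use the following textbook fact.

**Fact.** *If a $\mu$-convex function $h$ on a convex set has a local minimum at $\xi$, then $h(\xi')\ge h(\xi)+\frac\mu2\|\xi'-\xi\|^2$ for every $\xi'$ in the set.*

Indeed, for small $t>0$,

$$0\le\frac{h((1-t)\xi+t\xi')-h(\xi)}{t}\le h(\xi')-h(\xi)-\tfrac\mu2(1-t)\|\xi'-\xi\|^2,$$

and we let $t\to0$.

**Proof of Theorem 1.** We may assume that $s=|\nabla\mathcal L|(K)$ is finite. Fix $c>b>s$. For $\xi'=(L',G',Z')\in\mathcal S$, define

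$$r(\xi')=(L'-KG')G^{-1},\qquad h(\xi')=f(\xi')+c\,\|r(\xi')\| .$$

The map $r$ is linear, so $h$ is $\mu$-convex. Also $r(\xi)=0$ and $r(\xi^*)=V$.

The gain $K'=L'G'^{-1}\in\mathcal S_K$ satisfies

$$K'-K=r(\xi')\,GG'^{-1}. \tag{7}$$

As $\xi'\to\xi$, we have $r(\xi')\to0$ and $GG'^{-1}\to I$. So for $\xi'$ near $\xi$, the gain $K'$ is near $K$ and $b\|K'-K\|\le c\|r(\xi')\|$. Assumption 3 and (3) then give

$$h(\xi')\ \ge\ \mathcal L(K')+b\|K'-K\|\ \ge\ \mathcal L(K)\ =\ h(\xi).$$

Thus $h$ has a local minimum at $\xi$. By the Fact,

$$\mathcal L(K^*)+c\|V\|=h(\xi^*)\ \ge\ \mathcal L(K)+\tfrac\mu2\|\xi^*-\xi\|^2 .$$

Letting $c\downarrow s$ proves (4), and hence (5).

For (6), put $d=\|\xi^*-\xi\|>0$. The right side of (4) is at least $d\sqrt{2\mu\delta}$ by the AM–GM inequality. On the left side,

$$\|V\|=\left\|\begin{bmatrix}I&-K\end{bmatrix}\begin{bmatrix}L^*-L\\G^*-G\end{bmatrix}G^{-1}\right\|\le\frac{\sqrt{1+\|K\|_2^2}}{\sigma_{\min}(G)}\,d .$$

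Cancel $d$. ∎

The segment from $\xi$ to $\xi^*$ used in [1] survives inside the Fact, but we never map it to the space of gains or compute its velocity there. The passage between the spaces, made by differentiation in [1, 5, 6], is now the identity (7). Constraints and nonunique lifts need no separate treatment, because we only compare function values at feasible points.

## A The explicit constants

Appendix A of [1] writes the two lower bounds as $C_1\delta$ and $C_2\sqrt{\mu\delta}$. Put $\sigma=\sigma_{\min}(G)$. We have $\|K\|_2\le\|L\|_2/\sigma$ and

$$V=(L^*-L)G^{-1}-K(G^*-G)G^{-1}.$$

So (5) and (6) give bounds of that form with

$$C_1=\left(2\max\left\{\frac{\|L-L^*\|}{\sigma},\frac{\|G-G^*\|\,\|L\|_2}{\sigma^2}\right\}\right)^{-1},\qquad C_2=\left(\max\left\{\frac1\sigma,\frac{\|L\|_2}{\sigma^2}\right\}\right)^{-1}. \tag{8}$$

The constants printed in [1] differ from (8) in two ways. Both carry an extra factor of $2$, and $C_1$ uses the spectral norms of $L-L^*$ and $G-G^*$. Neither change is valid.

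**Example 1** (the factor $2$). Take scalar variables and

$$\mathcal S=\{(L,G):L+G=2,\ \tfrac12\le G\le\tfrac32\}.$$

Then $G=2/(1+K)$ and $\mathcal S_K=[\frac13,3]$. The interior point $K=1$ has lift $(1,1)$. For both costs below, $K^*=3$, $\xi^*=(\frac32,\frac12)$ and $V=1$.

- For $f=G$, we get $\delta=\frac12$ and $|\mathcal L'(1)|=\frac12$. Equality holds in (5), and also with $C_1=1$ from (8).
- For $f=\frac12\|\xi-\xi^*\|^2=(G-\frac12)^2$, we get $\mu=1$, $\delta=\frac14$ and $|\mathcal L'(1)|=\frac12$. Equality holds in (6), and also with $C_2=1$ from (8).

In each case the printed constant would give $\frac12\ge1$.

**Example 2** (the norm). Let $p=n$, $\mathcal S=\{(L,I):\|L\|_2\le1\}$ and $f=\mathbf{Tr}(L)$, so that $K^*=-I$. At $K=0$ we have $\delta=n$, $\|\nabla\mathcal L(K)\|=\sqrt n$ and $\|L-L^*\|_2=1$. The printed $C_1$ equals $1$, which is too large by a factor of $\sqrt n$.

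## B One-sided directional derivatives

Footnote 2 of [1] proposes replacing the gradient norm by a normalized one-sided derivative along $K-K^*$. The correct direction is $V$, which is also the one used in the proof in [1].

In the setting of Theorem 1, suppose that

$$\frac{\mathcal L(K+tW)-\mathcal L(K)}{t}\to D\in\mathbb R\qquad\text{as }t\downarrow0,\ W\to V,\ K+tW\in\mathcal S_K .$$

If $K$ is an interior point and $\mathcal L$ is Lipschitz near it, this says only that the usual one-sided derivative along $V$ exists. We claim that (4)–(6) hold with $-D/\|V\|$ in place of the slope.

Put $\xi_t=(1-t)\xi+t\xi^*$ and $d=\|\xi^*-\xi\|$. Since $r(\xi_t)=tV$, identity (7) and Assumption 3 give $f(\xi_t)\ge\mathcal L(K)+tD+o(t)$. For any $a>-D$, the $\mu d^2$-convex function $t\mapsto f(\xi_t)+at$ on $[0,1]$ therefore has a local minimum at $0$. The Fact gives $a\ge\delta+\frac\mu2d^2$. Letting $a\downarrow-D$ proves the analogue of (4), and the other two bounds follow as before.

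**Example 3** (the direction $K-K^*$ fails). Let $\mathcal S$ consist of the pairs $L=(l_1,l_2)$, $G=\mathrm{diag}(1,1+l_1)$ with $l_1>-1$, and let $f=l_1^2+l_2^2$. Then

$$\mathcal L(K)=k_1^2+k_2^2(1+k_1)^2,\qquad K^*=0 .$$

At $K=(-\frac23,2)$ the gap is $\frac89$, but $\nabla\mathcal L(K)=(\frac43,\frac49)$ is orthogonal to $K-K^*$.

## C A more general parameterization

Appendix C of [1] replaces $LG^{-1}$ by a differentiable map $\Phi$ of an arbitrary tuple $\xi$ of matrices. The penalty argument covers this case too.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\Phi$ maps $\mathcal S$ onto $\mathcal S_K$, and that $\mathcal L(K)=\min\{f(\xi):\xi\in\mathcal S,\ \Phi(\xi)=K\}$ on $\mathcal S_K$. Let $K$, $K^*$, $\delta>0$ and the lifts $\xi,\xi^*$ be as in Theorem 1. Suppose that, for a linear map $\Psi$,*

$$\Phi(\xi')=K+\Psi[\xi'-\xi]+o(\|\xi'-\xi\|)\qquad\text{as }\xi'\to\xi\text{ in }\mathcal S .$$

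*If $s=|\nabla\mathcal L|(K)$ is finite, then (4) and (5) hold with $V=\Psi[\xi^*-\xi]$, and $s\,\|\Psi\|_{\mathrm{op}}\ge\sqrt{2\mu\delta}$.*

*Proof.* The definition of $s$ and the expansion of $\Phi$ give

$$f(\xi')\ge\mathcal L(\Phi(\xi'))\ge f(\xi)-s\|\Psi[\xi'-\xi]\|-o(\|\xi'-\xi\|).$$

For each $\varepsilon>0$, the $\mu$-convex function

$$\xi'\mapsto f(\xi')+s\|\Psi[\xi'-\xi]\|+\varepsilon\|\xi'-\xi\|$$

therefore has a local minimum at $\xi$. Apply the Fact at $\xi^*$ and let $\varepsilon\to0$. This gives (4), which forces $V\ne0$ and implies (5). The last claim follows from (4), the bound $\|V\|\le\|\Psi\|_{\mathrm{op}}\|\xi^*-\xi\|$ and the AM–GM inequality. ∎
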